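\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Optimal treatment interruptions in an intracellular delayed HIV model\\
with strong CTL response and high infectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two-drug therapy in an HIV model with intracellular delay, in which the growth of cytotoxic T lymphocytes (CTL) depends on uninfected cells. The drug that prevents infection acts at the time of infection. First, we show that, for any positive delay, every positive steady state with partly inhibited viral production is improved by a periodic therapy with the same mean number of uninfected cells and a larger mean CTL count. Next, we solve the long-horizon optimal control problem in the limit of strong CTL activation and still stronger infectivity, where the CTL count dominates the objective. The optimal value over all measurable controls is found explicitly. Its ratio to the value of the best steady state equals one without delay, exceeds one for every positive delay, and tends to two for long delays. For positive delay, the limiting optimal course of infection is unique up to phase. It is periodic, and infection is blocked during spells that last exactly one intracellular delay.
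\end{abstract}

\section{Introduction}

Antiretroviral drugs protect the CD4+ T cells that help the cytotoxic T lymphocyte (CTL) response. They also remove the infected cells that stimulate it. This conflict raises the question of whether a therapy aimed at the immune response should be continuous or interrupted \cite{WN}. Interrupted schedules have been explored numerically \cite{ABKT}. Periodic dosing has also been analyzed near the infection-free state \cite{BP}, where it can resonate with the viral life cycle \cite{Neagu}.

Culshaw, Ruan and Spiteri posed the maximization of a helper-dependent CTL response as an optimal control problem \cite{CRS}. Delays were added in \cite{RST}, and free virus and a second drug by Allali, Harroudi and Torres \cite{AHT}. The simulations of \cite{AHT} led its authors to suggest giving one drug periodically. These works rest on necessary conditions and numerical extremals, and the lack of sufficient conditions for delayed HIV problems is pointed out in \cite{RST,RSTM}. Here we ask whether interruptions really are optimal and, if so, how long treatment should last. The model is
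\begin{equation}\label{sys}
\begin{cases}
\dot x(t)=\lambda-dx(t)-I(t),\qquad I(t)=\beta(1-u_1(t))x(t)v(t),\\
\dot y(t)=I(t-\tau)-ay(t)-py(t)z(t),\\
\dot v(t)=aN(1-u_2(t))y(t)-\mu v(t),\\
\dot z(t)=cx(t)y(t)z(t)-hz(t).
\end{cases}
\end{equation}
The variables $x,y,v,z$ stand for uninfected cells, infected cells, free virus and CTL. The delay is $\tau\ge0$, the other parameters are positive, and the drug efficacies $u_1,u_2$ are measurable with values in $[0,1]$. As in \cite{AHT}, one maximizes
\[
\mathcal J=\int_0^{t_f}\Big(x+z-\frac{A_1}{2}u_1^2-\frac{A_2}{2}u_2^2\Big)\,dt .
\]
There is one difference from \cite{AHT}, where the delayed incidence carries $u_1(t)$. We use $u_1(t-\tau)$, so that the cells entering $y$ are those that left $x$. The two systems agree when $u_1$ is constant, and so our results that use only $u_2$ apply to both.

Put $\sigma=d\tau$ and $Z=c\lambda^2/(dph)$. Every steady state has $z\le Z/4$. Our main result, Theorem~\ref{main}, shows that $\sup\mathcal J/(Zt_f)$ tends to
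\begin{equation}\label{Gamma}
\Gamma=\begin{cases}
\dfrac{e^\sigma-1}{4\sigma},&0<\sigma\le\ln2,\\[3mm]
\dfrac{(1-e^{-\sigma})^2}{\sigma},&\ln2\le\sigma\le1,\\[3mm]
\displaystyle\max_{0\le s\le\sigma}\frac{1+s-(2-e^{-\sigma})e^{s-\sigma}}{\sigma+s},&\sigma\ge1,
\end{cases}
\end{equation}
as $t_f$, $c$ and $\beta/c$ tend to infinity, with $\Gamma=1/4$ for $\sigma=0$. In this limit the term $z$ dominates $\mathcal J$. For $\tau>0$, all asymptotically optimal therapies produce the same periodic pattern: infection is blocked for a time $\tau$ and then released. The release is instantaneous if $\sigma\le1$ and has positive length if $\sigma>1$. The mechanism is that a cohort of infected cells stays hidden for a time $\tau$, during which treatment restores the helper cells that will meet it.

To our knowledge, global optimality of an interruption schedule has not been proved before for this family of models. Neither periodicity nor pulses are assumed, in contrast with delayed harvesting at prescribed times \cite{LB}.

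The paper has four more sections. Section~\ref{s2} gives bounds on the solutions and treats steady states. Section~\ref{s3} solves the limiting control problem and transfers the solution to \eqref{sys}. Numerical values are listed in Section~\ref{s4}, and Section~\ref{s5} concludes.

\section{Analysis of the model with delay}\label{s2}

We fix initial values $0<x_0\le\lambda/d$ and $y_0,v_0,z_0>0$. We also fix a measurable history $I$ on $[-\tau,0)$, bounded above and away from zero, and write $U(t)=I(t-\tau)$. In this section, $C$ denotes constants independent of $\beta,N,\mu,c,t_f$ and of the controls.

\subsection{Boundedness of solutions and the CTL balance}

The second and fourth equations of \eqref{sys} give
\begin{equation}\label{bal}
\frac{d}{dt}(pz+cxy)=cxU-acxy+c\dot xy-phz .
\end{equation}

\begin{theorem}\label{bounds}
The solution of \eqref{sys} is global and positive. It satisfies $x\le\lambda/d$, $y\le C$, $z\le z_0+Cc$, and
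\begin{align}
c\int_0^{t_f}xy\,dt&\le ht_f+\ln(1+Cc),\label{xy}\\
ph\int_0^{t_f}z\,dt&\le c\int_0^{t_f}xU\,dt+\lambda\sqrt{2hc}\;t_f+C(1+c).\label{up}
\end{align}
\end{theorem}

\begin{proof}
Positivity and the bound on $x$ follow by variation of constants. The first equation gives $\int_s^tU\le\lambda(t-s)+C$, so $y\le C$. By \eqref{bal}, $W=pz+cxy$ satisfies $\dot W+hW\le Cc(1+U)$, which bounds $z$. For given parameters $v$ is bounded too, so the solution is global. Integrating $\dot z/z=cxy-h$ yields \eqref{xy}.

Let $f(0)=0$ and $f'(x)=\min(1,x/\epsilon)$, so that $f(x)\le x\le f(x)+\epsilon/2$ and $f'(x)\dot x\le\lambda x/\epsilon$. Since $0\le pyz\le U-\dot y$, an integration by parts gives
\begin{align*}
ph\int_0^{t_f}z&\le pz_0+c\int_0^{t_f}\Big(f(x)+\frac\epsilon2\Big)(U-\dot y)\\
&\le c\int_0^{t_f}xU+\frac{c\lambda}{\epsilon}\int_0^{t_f}xy+\frac{c\epsilon}{2}(\lambda t_f+C)+C(1+c).
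\end{align*}
Take $\epsilon=\sqrt{2h/c}$ and use \eqref{xy}.
\end{proof}

\subsection{Periodic perturbation of the steady states}

At a positive steady state, $\bar x\bar y=h/c$ and
\begin{equation}\label{steady}
\bar z=\frac{c}{ph}\,\bar x(\lambda-d\bar x)-\frac ap\le\frac Z4-\frac ap .
\end{equation}
Equality corresponds to $(1-\bar u_1)(1-\bar u_2)=\lambda\mu c/(2\beta aNh)$. The next result holds for all parameter values. It is a frequency test of the kind used in periodic control \cite{Col}. Brackets denote means over a period.

\begin{theorem}\label{local}
Let $\tau>0$, and consider a positive steady state with constant controls $\bar u_1<1$ and $0<\bar u_2<1$. Arbitrarily near it there is a periodic solution, with $u_1=\bar u_1$ and periodic $u_2$, such that $\av x=\bar x$ and $\av z>\bar z$.
\end{theorem}

\begin{proof}
Choose $\omega>0$ with $e^{-i\omega\tau}=-1$. Prescribe $x=\bar x+\epsilon\cos\omega t$ and $I=\lambda-dx-\dot x$. The Jacobian of the $(y,z)$ equations has trace $-m$, where $m=a+p\bar z$, and determinant $ph\bar z>0$. For small $\epsilon$, these equations therefore have a periodic solution
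\[
(y,z)=(\bar y,\bar z)+\epsilon\operatorname{Re}\big((Y,Q)e^{i\omega t}\big)+O(\epsilon^2),
\]
where
\[
i\omega Y=d+i\omega-mY-p\bar yQ,\qquad i\omega Q=c\bar z(\bar y+\bar xY).
\]
Set $v=I/(\beta(1-\bar u_1)x)$ and $1-u_2=(\dot v+\mu v)/(aNy)$. This control is admissible for small $\epsilon$. Averaging \eqref{bal} and using $c\av{xy}=h$, we find
\[
ph(\av z-\bar z)=c\av{(x-\bar x)(U-\dot y)}
=\frac{c\epsilon^2}{2}\operatorname{Re}(mY+p\bar yQ)+O(\epsilon^3).
\]
As $\omega\to\infty$, $Y\to1$ and $Q\to0$. It suffices to fix a large $\omega$ and then take $\epsilon$ small.
\end{proof}

\section{Optimal control}\label{s3}

\subsection{The limiting optimization problem}

Estimate \eqref{up} leads us to maximize the mean of $x(t)I(t-\tau)$. Until Section~\ref{back}, we measure time in units of $1/d$, $x$ in units of $\lambda/d$, and $I$ in units of $\lambda$. Then $\dot x=1-x-I$, and the delay is $\sigma$. We assume $\sigma>0$ and put
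\[
H(r)=1-e^{-r},\qquad \eta=H(\sigma),\qquad q=e^{-\sigma}=1-\eta .
\]

Let $\Omega$ be the set of right-continuous $x:\mathbb R\to[0,1]$ for which $e^t(1-x(t))$ is nondecreasing. By Helly's theorem, it is compact in $L^1_{\rm loc}$. The incidence of $x\in\Omega$ is the nonnegative measure $I=I_x=(1-x)\,dt-Dx$, where $D$ is the distributional derivative. It depends continuously on $x$ in the vague topology, and
\begin{equation}\label{rep}
I([t,t+r])\le1+r,\qquad 1-x(t-)=\int_{u<t}e^{u-t}I(du).
\end{equation}
Let $U$ be $I$ delayed by $\sigma$.

A \emph{stationary law} is a shift-invariant probability $P$ on $\Omega$. Brackets now denote the expected integral per unit time. The problem is to maximize
\[
F(P)=\av{x(t-)\,U(dt)} .
\]
A periodic element of $\Omega$ defines a stationary law by choosing its phase uniformly. Our candidates are the functions of period $\sigma+s$ given by
\begin{equation}\label{prof}
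x_{b,s}(t)=\begin{cases}1-(1-b)e^{-t},&0\le t<\sigma,\\ 0,&\sigma\le t<\sigma+s,\end{cases}
\end{equation}
where $0\le b<1$, $0\le s<\sigma$ and $bs=0$.

\begin{lemma}\label{exist}
There is a bounded upper semicontinuous function $\Phi$ on $\Omega$ with $F(P)=\int\Phi\,dP$. Hence the maximizers of $F$ form a nonempty compact set.
\end{lemma}

\begin{proof}
Take $\chi\ge0$ continuous, with compact support and integral one, and put
\[
\Phi(x)=\int\chi(t)\,x((t+\sigma)-)\,I(dt)=\int\chi\,dI-\iint_{u<t+\sigma}\chi(t)e^{u-t-\sigma}I(du)I(dt).
\]
The last kernel is nonnegative and lower semicontinuous, so its integral is lower semicontinuous under vague convergence. Boundedness follows from \eqref{rep}, and the set of stationary laws is compact.
\end{proof}

\subsection{Prescribed mean CD4+ count and short delays}

We regard infections as particles with a pair interaction and bound that interaction below by a positive definite function. This is the linear programming method for point configurations; see \cite{CK}.

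\begin{theorem}\label{short}
Let $\sigma>0$, and let $P$ be a stationary law with $\av x=1-j$. Then
\begin{equation}\label{LP}
F(P)\le j-\frac{\sigma j^2}{e^\sigma-1}.
\end{equation}
If $0<j\le\eta/\sigma$, equality holds exactly for the law of $x_{b,0}$ with $b=1-\sigma j/\eta$. In particular, for $\sigma\le\ln2$ the maximum of $F$ is $\Gamma$, and the only maximizer is the law of $x^*=x_{1-e^\sigma/2,\,0}$.
\end{theorem}

\begin{proof}
Note that $\av I=j$. Define a measure $\rho\ge0$ by $\int g\,d\rho=\av{I(dt)\int g(u-t)I(du)}$. It is even, by stationarity. From \eqref{rep},
\[
j-F=q\int_{u<\sigma}e^u\rho(du)=\int K\,d\rho,\qquad
K(u)=\begin{cases}q\cosh u,&|u|<\sigma,\\ qe^{-|u|}/2,&|u|\ge\sigma.\end{cases}
\]
With $\gamma=e^\sigma-1$, let
\[
f(u)=\frac{(\sigma-|u|)_+}{\sigma\gamma}-\frac{2e^{-|u|}-e^{-|u-\sigma|}-e^{-|u+\sigma|}}{2\gamma^2}.
\]
Direct substitution gives $f=K$ at $0$ and for $|u|\ge\sigma$. For $0<u<\sigma$,
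\[
f'(u)=-\frac1{\sigma\gamma}+\frac{(2-q)e^{-u}+qe^u}{2\gamma^2}\le-\frac1{\sigma\gamma}+\frac1{\gamma^2}<0,
\]
because the numerator is convex and at most $2$ at both ends. Thus $f<K$ for $0<|u|<\sigma$.

Put $n(t)=\int_{t-\sigma}^t(1-x)$ and $\Delta(t)=x(t)-x(t-\sigma)=-\dot n(t)$. Then $I((t-\sigma,t])=n-\Delta$ and $\av{n\Delta}=0$. By Fubini's theorem and \eqref{rep},
\[
\av{(n-\Delta)^2}=\int(\sigma-|u|)_+\,\rho(du),\qquad
\av{(1-x(t))(1-x(t+r))}=\frac12\int e^{-|u-r|}\rho(du).
\]
Since $\av n=\sigma j$, it follows that
\[
j-F\ge\int f\,d\rho=\frac{\av{n^2}}{\sigma\gamma}+\frac{\gamma-\sigma}{\sigma\gamma^2}\av{\Delta^2}\ge\frac{\sigma j^2}{\gamma}.
\]
Equality means that $\Delta=0$ and $n=\sigma j$ almost surely, and that $\rho((0,\sigma))=0$. Equivalently, $I$ is $\sigma$-periodic and consists of one atom of mass $\sigma j$ per period. This is the incidence of $x_{b,0}$.

Finally, the right side of \eqref{LP} has its maximum $\gamma/(4\sigma)$ at $j=\gamma/(2\sigma)$. This value of $j$ is at most $\eta/\sigma$ when $\sigma\le\ln2$.
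\end{proof}

\subsection{Long delays}

In this subsection $\sigma>\ln2$, and the constraint $x\ge0$ is active. We show that it suffices to consider trajectories made of recovery arcs, and then bound the payoff of each arc.

The payoff of $x_{0,s}$ over one period is
\[
R(s)=\eta H(\sigma-s)+\int_{\sigma-s}^\sigma H(r)\,dr=1+s-(1+\eta)e^{s-\sigma}.
\]
The function $R$ is strictly concave, with $R(0)=R'(0)=\eta^2$ and $R'(\sigma)<0$. Hence $R(s)/(\sigma+s)$ has a unique maximizer $L$ in $[0,\sigma]$. We have $L<\sigma$, and $L=0$ exactly when $\sigma\le1$. The maximum is the number $\Gamma$ in \eqref{Gamma}. Set $x^*=x_{0,L}$, and define $\ell$ by
\[
\Gamma+\ell\eta=H(\sigma-L).
\]
We shall use the inequality
\begin{equation}\label{2049}
H(r)^2\le\tfrac{20}{49}\,r\qquad(r\ge0).
\end{equation}
Indeed, $H(r)^2/r$ is largest where $e^r=1+2r$. There $r>5/4$, and the value is $4r/(1+2r)^2<20/49$.

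\begin{lemma}\label{const}
We have $1/4<\ell\le1/e$ and $\ell<\Gamma<1/2$. Moreover:
\begin{enumerate}
\item if $\sigma\le1$, then $\ell\le q$, $(1-\ell)^2<2\ell$ and $\Gamma<7/16$;
\item if $\sigma>1$, then $\ell=e^{L-\sigma}$ and $\Gamma=1-(1+\eta)\ell>1/e$.
\end{enumerate}
Also, $\Gamma\to1/2$ as $\sigma\to\infty$.
\end{lemma}

\begin{proof}
Let $\sigma\le1$. Then $\ell=1-\eta/\sigma\le q$. This function of $\sigma$ increases from $1-1/(2\ln2)>2-\sqrt3$ to $1/e$. Next, $\sigma(\Gamma-\ell)=\eta+\eta^2+\ln(1-\eta)$ decreases for $\eta\ge1/2$ and is positive at $\sigma=1$. The bound $\Gamma<7/16$ follows from \eqref{2049}.

Let $\sigma>1$. The condition $\Gamma=R'(L)$ gives the two formulas in item 2. With $r=\sigma-s$,
\[
R(s)-\frac{\sigma+s}2=1-\frac r2-(1+\eta)e^{-r}\le\frac{1-\ln(2+2\eta)}2<0 .
\]
So $\Gamma<1/2$, and therefore $\ell>1/4$. From $L+\Gamma=R(L)=\Gamma(\sigma+L)$ we get $L<\sigma-1$, that is, $\ell<1/e$. Lastly,
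\[
\Gamma\ge\frac{R(\sigma-1)}{2\sigma-1}=\frac{\sigma-(2-q)/e}{2\sigma-1}>\frac1e,
\]
since $(e-2)\sigma+e^{-\sigma}>1$ for $\sigma\ge1$. This also gives the limit.
\end{proof}

Introduce
\[
\kappa(w)=\Gamma+\ell w,\qquad \alpha(w)=\Gamma w+\frac\ell2w^2,\qquad
B(r)=\int_0^r(H(t)-\Gamma)_+\max\Big(1,\frac{e^{-t}}\ell\Big)dt,
\]
with $B=0$ on $[-\infty,0]$. Observe that
\begin{equation}\label{B}
B(r)\ge\frac{(H(r)-\Gamma)_+^2}{2\ell},\quad\text{with equality if }H(r)\le1-\ell,
\end{equation}
and that $\kappa(w)(1-w)<\Gamma$ for $0<w\le1$, because $\ell<\Gamma$.

\begin{lemma}\label{phi}
The function $\phi(r)=\alpha(H(r))+B(r)-\Gamma r$ vanishes at $0$ and $\sigma$ and is negative in between.
\end{lemma}

\begin{proof}
By Lemma~\ref{const} and \eqref{B}, $B(\sigma)=\ell\eta^2/2+\int_{\sigma-L}^\sigma(H-\Gamma)$. Hence $\phi(\sigma)=R(L)-\Gamma(\sigma+L)=0$. We have $\phi'(r)=\psi(H(r))$, where
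\[
\psi(\xi)=\kappa(\xi)(1-\xi)-\Gamma+(\xi-\Gamma)_+\max\Big(1,\frac{1-\xi}\ell\Big).
\]
This function is negative on $(0,\Gamma]$ and strictly increasing on $[1-\ell,1]$. On $[\Gamma,1-\ell]$ it agrees with a concave parabola whose vertex is
\[
\xi_v=\frac12+\frac{\Gamma(1-\ell)}{2(1+\ell^2)}.
\]

Suppose that $\Gamma\le7/16$. Then
\[
\psi(1-\ell)=(1-\ell)(1+\ell^2)-(2-\ell)\Gamma\ge\tfrac18-\tfrac9{16}\ell+\ell^2-\ell^3>0,
\]
as this cubic decreases and equals $1/512$ at $3/8>1/e$. So $\psi$ changes sign once, from negative to positive, and the claim follows.

Suppose that $\Gamma>7/16$. Then $\sigma>1$, $1-2\ell<\Gamma<1/2$ and $\xi_v>3/5$. If the claim fails, $\phi$ has a nonnegative maximum at some $r\in(0,\sigma)$. At $\xi=H(r)$, the function $\psi$ vanishes and cannot be negative immediately to the left. Hence $3/5<\xi\le1-\ell$. By \eqref{B},
\[
\alpha(\xi)+B(r)=\xi^2\Big(1+\frac{(\Gamma/\xi-1+\ell)^2}{2\ell}\Big),\qquad
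-\frac{\ell^2}{1-\ell}\le\frac\Gamma\xi-1+\ell\le\ell-\frac16 .
\]
Both $\ell^3/(2(1-\ell)^2)$ and $(\ell-1/6)^2/(2\ell)$ increase on $[1/4,3/8]$ and are below $0.07$ at $3/8$. Therefore $\alpha(\xi)+B(r)<1.07\,\xi^2$. But \eqref{2049} gives $\Gamma r>\frac{343}{320}\xi^2>1.07\,\xi^2$. So $\phi(r)<0$, a contradiction.
\end{proof}

For $w\in\Omega$, write $\bar w(t)=(w(t-)+w(t))/2$. We use the chain rule for a $C^1$ function of a function of bounded variation: the usual formula holds for the diffuse part of the derivative, and each jump contributes the jump of the composite \cite[Theorem~3.96]{AFP}. The next lemma bounds what a recovery arc can collect from an arbitrary earlier history.

\begin{lemma}\label{rev}
For $w\in\Omega$ and $0\le r_0<r_1$,
\[
\int_{(r_0,r_1]}\big(H(r)-\kappa(\bar w(r))\big)I_w(dr)\le B(r_1).
\]
If $w(r_0)=0$, the bound improves to $B(r_1)-B(r_0)$.
\end{lemma}

\begin{proof}
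Let $S(w,\xi)=\int_0^w(\xi-\kappa(s))_+\,ds$ and $\hat w=(\xi-\Gamma)_+/\ell$. Then $S_w=\ell(\hat w-w)_+$ and $S_\xi=\min(w,\hat w)$. The chain rule, with $\xi=H(r)$, gives
\[
(H-\kappa(\bar w))I_w\le-D\,S(w,H)+\big[S_w(1-w)+S_\xi(1-H)\big]dr .
\]
The bracket is convex in $w$ on $[0,\hat w]$ and constant for $w\ge\hat w$. It is thus at most $\max(\ell\hat w,\hat w(1-H))=B'(r)$. Now integrate. By \eqref{B}, $0\le S(w,H(r))\le\ell\hat w^2/2\le B(r)$, and $S(0,\xi)=0$.
\end{proof}

Call $x\in\Omega$ \emph{rigid} if there is no $\zeta\ne0$, vanishing outside an interval of length less than $\sigma$, with $x\pm\zeta\in\Omega$. Because of the delay, the payoff is affine along such perturbations. This gives the following reduction.

\begin{lemma}\label{red}
For each maximizer $P_0$ there is a stationary pair $(x^0,x)$ such that $x^0$ has law $P_0$, $\mathbb E[x\mid x^0]=x^0$, the law of $x$ is a maximizer, and $x$ is almost surely rigid.
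\end{lemma}

\begin{proof}
The laws of stationary pairs with the first three properties form a compact set, by Lemma~\ref{exist}. It is nonempty, since $x=x^0$ is allowed. Choose a member that maximizes the continuous functional $\av{x^2}$.

Suppose that $x$ fails to be rigid with positive probability. By stationarity, there is then $\delta<\sigma$ such that, with positive probability, a perturbation $\zeta\ne0$ supported in $[0,\delta]$ exists. The perturbations supported there, zero included, form a compact-valued correspondence with closed graph. By the measurable maximum theorem \cite[Theorem~18.19]{AB}, we can select measurably one of largest $L^2$ norm, say $\zeta_x$.

Independently of the pair, take $\theta$ uniform on $[0,3\sigma)$ and independent fair signs $\varepsilon_i$. Put $t_i=\theta+3i\sigma$ and
\[
\tilde x(t)=x(t)+\sum_{i\in\mathbb Z}\varepsilon_i\,\zeta_{x(\cdot+t_i)}(t-t_i).
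\]
Then $\tilde x\in\Omega$, the pair $(x^0,\tilde x)$ is stationary, and $\mathbb E[\tilde x\mid x^0]=x^0$. The change in $x$ is supported in the intervals $[t_i,t_i+\delta]$, and the change in $U$ in their translates by $\sigma$. These sets are disjoint. So the change in $x(t-)U(dt)$ is linear in the signs, and $F$ is unchanged. But $\av{\tilde x^2}>\av{x^2}$, a contradiction.
\end{proof}

\begin{theorem}\label{long}
For $\sigma>\ln2$, the maximum of $F$ is $\Gamma$, and the only maximizer is the law of $x^*=x_{0,L}$.
\end{theorem}

\begin{proof}
The law of $x^*$ has value $\Gamma$. Take any maximizer and a pair $(x^0,x)$ as in Lemma~\ref{red}.

\emph{Step 1: rigid functions.}
An open interval of length less than $\sigma$ on which $\inf x>0$ contains at most one point of $\operatorname{supp}I$. Otherwise, split it into intervals $W_1,W_2$ with $a_i=\int_{W_i}e^tI(dt)>0$. By \eqref{rep}, adding $\pm\epsilon(a_2I|_{W_1}-a_1I|_{W_2})$ to $I$ changes $x$ only in that interval. For small $\epsilon$ this contradicts rigidity.

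An \emph{arc} is a component $(t_1,t_2)$ of $\mathbb R\setminus\operatorname{supp}I$, together with $t_2$ if finite. Inside an arc, $\dot x=1-x$. By the preceding paragraph, every $t$ with $x(t-)>0$ belongs to an arc. Thus $x(t-)=x(t)=0$ off the arcs.

Suppose that a bounded arc starts at a level $x(t_1)>0$. A point of the support where $x>0$ is isolated, hence an atom. So $t_1$ is an atom and ends another arc. The point $t_2$ is an atom as well: either $x(t_2)>0$, or $x$ jumps to zero there. Hence $x\pm\epsilon e^{-t}\mathbf 1_{[t_1,t_2)}\in\Omega$ for small $\epsilon$. We conclude that \emph{an arc starting at a positive level has length at least $\sigma$}.

\emph{Step 2: redistribution of the payoff.}
Put $w(t)=x(t-\sigma)$, so that $U=I_w$. Since $\alpha$ is quadratic,
$\kappa(\bar x)I=\kappa(x)(1-x)\,dt-D\alpha(x)$. Therefore the signed measure
\[
\nu=\big(x(t-)-\kappa(\bar w)\big)U+\big(\kappa(x)(1-x)-\Gamma\big)dt
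\]
has mean $F-\Gamma$.

Call $(t_1,\min(t_2,t_1+\sigma)]$ the \emph{head} of an arc; it is empty if $t_1=-\infty$. On the rest of the arc $U=0$, so $\nu$ has a strictly negative density. Off the arcs, $\nu\le-\Gamma U$. If a head has length $r$ and starts at level zero, Lemma~\ref{rev} bounds its $\nu$-mass by $\phi(r)$. By Lemma~\ref{phi}, this bound is negative for $r<\sigma$ and zero for $r=\sigma$.

\emph{Step 3: heads starting at a positive level have negative mass.}
Translate the head to $(0,\sigma]$, and write
\[
x(0)=b=H(r_0)\in(0,1),\qquad x(0-)=b+(1-b)\xi=H(r_0+g),\qquad \xi=H(g),
\]
with $0<g\le\infty$. If the preceding arc has length at least $\sigma$, then $U((0,\sigma))=0$. Otherwise it starts at level zero and has length $r_0+g$, so $U$ vanishes on $(\sigma-r_0-g,\sigma)$. In either case, Lemma~\ref{rev} shows that the first term of $\nu$ has mass at most $B(\sigma-g)$ on $(0,\sigma)$.

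At time $\sigma$, the measure $U$ has an atom of mass $(1-b)\xi$, and $x(\sigma-)=\eta+qb$. Adding the contributions gives $\nu((0,\sigma])\le\Theta-\Gamma\sigma$, where
\begin{align*}
\Theta&=B(\sigma-g)+(1-b)\xi(\eta+qb)+\alpha(\eta+qb)-\alpha\big(b+(1-b)\xi\big)\\
&=B(\sigma-g)+(1-b)(K_1+bK_2),
\end{align*}
with
\[
K_1=\xi\eta+\alpha(\eta)-\alpha(\xi),\qquad K_2=q\xi+\ell\int_\xi^\eta(1-s)\,ds .
\]
Recall that $\alpha(\eta)+B(\sigma)=\Gamma\sigma$. We check that $\Theta<\Gamma\sigma$ in three cases.

(a) Let $\xi\le\eta$. Since $q\le\eta$ and $\ell<\Gamma$, we have $0<K_2\le K_1$. Thus $\Theta<B(\sigma-g)+K_1$. Apply the second bound of Lemma~\ref{rev} to the function equal to $H(r-\sigma+g)$ on $[\sigma-g,\sigma)$ and to zero elsewhere. It gives $\xi\eta-\alpha(\xi)\le B(\sigma)-B(\sigma-g)$, that is, $B(\sigma-g)+K_1\le\Gamma\sigma$.

(b) Let $\xi>\eta$ and $\sigma>1$. Then $B(\sigma-g)=0$. By \eqref{B}, $K_1\le\alpha(\eta)+(\eta-\Gamma)^2/(2\ell)\le\Gamma\sigma$. Also $K_2\le q<1/e<\Gamma\sigma$. Hence $\Theta\le(1-b^2)\Gamma\sigma$.

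(c) Let $\xi>\eta$ and $\sigma\le1$. Again $B(\sigma-g)=0$, and now $\kappa(\eta)=\eta$ and $\Gamma\sigma=\eta^2$. With $\delta=(1-b)(\xi-\eta)$,
\[
\Theta=(1-b)(\eta^2+bq\eta)+bq(1-\ell)\delta-\frac\ell2\delta^2
\le(1-b^2)\eta^2+\frac{b^2q^2(1-\ell)^2}{2\ell}<\eta^2,
\]
by $q\le\eta$ and Lemma~\ref{const}.

\emph{Step 4: the value and the rigid maximizer.}
Move the $\nu$-mass of each head to its right end. The result is a nonpositive stationary measure. It still has mean $F-\Gamma$, because heads have length at most $\sigma$ and $|\nu|$ is uniformly bounded on unit intervals. Hence $F=\Gamma$, and this measure vanishes almost surely.

By Steps 2 and 3, every arc then starts at level zero and has length $\sigma$, and $U=0$ off the arcs. On an interval free of arcs we have $I=dt$, so such an interval has length at most $\sigma$. The trajectory therefore alternates intervals where $x=0$, of lengths $s_i\in[0,\sigma]$, with arcs of length $\sigma$. Each such cycle has payoff $R(s_i)\le\Gamma(\sigma+s_i)$, with equality only for $s_i=L$. By stationarity, all $s_i$ equal $L$. So $x$ is almost surely a translate of $x^*$.

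\emph{Step 5: mixtures.}
It follows that $x^0=\int x^*(\cdot+\theta)\,\Pi(d\theta)$ for a random probability $\Pi$ on the circle of phases. The mean payoff of $x^0$ is $\iint G(\theta-\theta')\,\Pi(d\theta)\Pi(d\theta')$, where
\[
(\sigma+L)G(\theta)=\eta\,x^*(r-)+\int_r^{r+L}x^*(t)\,dt,\qquad r=\sigma-L+\theta .
\]
The right side increases strictly for $0<r\le\sigma-L$, where it reaches $R(L)$. On $(\sigma-L,\sigma]$ its derivative is $-R'(\sigma-r)<0$. On $(\sigma,\sigma+L]$ it is at most $\int_0^LH<R(L)$. Thus $G(\theta)<\Gamma$ unless $\theta=0$ modulo the period. Since $x^0$ has expected payoff $\Gamma$, $\Pi$ is almost surely a point mass. The phase is uniform by stationarity.
\end{proof}

\subsection{The optimal therapy}\label{back}

We return to the original units and put $\hat x(t)=(d/\lambda)\,x(t/d)$. This function is extended by constants outside $[0,T]$, where $T=d\,t_f$. All data other than $\beta,N,\mu,c,t_f$ are fixed. We let $c\to\infty$ and $t_f\to\infty$, at any relative rate, in one of two ways:
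\begin{itemize}
\item[(R1)] $N$ and $\mu$ are fixed, and $\beta/c\to\infty$;
\item[(R2)] $\beta$ is fixed, $\mu\to\infty$, and $N/(\mu c)\to\infty$.
\end{itemize}

\begin{theorem}\label{main}
Let $\tau\ge0$. The following statements hold for system \eqref{sys}.
\begin{enumerate}
\item For all $\beta,N,\mu,c$ and all controls,
\[
\frac1{t_f}\int_0^{t_f}z\,dt\le Z\Big(\Gamma+\frac d\lambda\sqrt{\frac{2h}c}\Big)+(1+c)\,\varepsilon(t_f),
\]
where $\varepsilon(t_f)$ depends on none of them and tends to zero as $t_f\to\infty$.
\item Under (R1) or (R2), $\sup\mathcal J/(Zt_f)\to\Gamma$. The limit is unchanged if one imposes $u_2\equiv0$ under (R1), or $u_1\equiv0$ under (R2).
\item Let $\tau>0$. If $c,t_f\to\infty$ and the controls satisfy $\mathcal J/(Zt_f)\to\Gamma$, then, for every $r>0$,
\begin{equation}\label{turn}
\frac1T\int_0^T\min_\theta\int_0^r|\hat x(t+s)-x^*(\theta+s)|\,ds\,dt\longrightarrow0,
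\end{equation}
where $x^*$ is the periodic function of Theorem~\ref{short} or Theorem~\ref{long}.
\item Let $\tau>0$ and $0<j\le\eta/\sigma$. If $c,t_f\to\infty$ and the mean of $x$ tends to $(1-j)\lambda/d$, then
\[
\limsup\frac1{Zt_f}\int_0^{t_f}z\,dt\le j-\frac{\sigma j^2}{e^\sigma-1}.
\]
Under (R1) or (R2), some controls attain this bound as a limit. All controls that do so satisfy \eqref{turn} with $x_{1-\sigma j/\eta,\,0}$ in place of $x^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bounds and convergence.}
If $\tau=0$, then $\int xI=\int x(\lambda-dx)-[x^2/2]$, and item 1 follows from \eqref{up}. Let $\tau>0$. We have $\hat x\in\Omega$. Let $P_T$ be the law of $\hat x(\cdot+t)$, with $t$ uniform on $[0,T]$. By \eqref{rep}, uniformly in $\beta,N,\mu,c$ and the controls,
\[
\frac{d}{\lambda^2t_f}\int_0^{t_f}xU\,dt=\int\Phi\,dP_T+O(1/T).
\]
Any sequence of these laws with $T\to\infty$ has a subsequence converging to a stationary law $P$. Along it, Lemma~\ref{exist} and Theorems~\ref{short} and~\ref{long} give $\limsup\int\Phi\,dP_T\le F(P)\le\Gamma$. Together with \eqref{up}, this proves item 1.

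The terms of $\mathcal J$ other than $z$ contribute $O(1/c)$ to $\mathcal J/(Zt_f)$. This gives the upper bound in item 2. In item 3, every limit $P$ must be a maximizer, hence the law of $x^*$. The minimum in \eqref{turn} is a continuous function on $\Omega$ that vanishes on the translates of $x^*$, so \eqref{turn} follows. The bound and the convergence in item 4 follow in the same way from Theorem~\ref{short}.

\emph{Approximation of the profiles.}
Work in scaled units, and fix one of the functions \eqref{prof}. Define a force of infection $k$ of period $\sigma+s+\epsilon$, where $s+\epsilon<\sigma$. Put $k=0$ on $[0,\sigma)$. On the rest of the period, put
\[
k=\epsilon^{-2}\quad\text{if }b=0,\qquad k=\epsilon^{-1}\ln\frac{\eta+qb}{b}\quad\text{if }b>0 .
\]
As $\epsilon\to0$, the periodic solution of $\dot x=1-x-kx$ tends to $x_{b,s}$, uniformly on $[0,\sigma)$. Its incidence tends to that of $x_{b,s}$. Every infected cell matures during a spell with $k=0$. Therefore the mean payoff and the mean of $x$ both converge to those of $x_{b,s}$.

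These means depend continuously on $k$ in $L^1$ over a period, so we may take $k$ smooth and positive. For $\tau=0$, take $k=1$. All solutions of $\dot x=1-x-kx$ approach the periodic one exponentially. Hence we may also change $k$ on a bounded initial interval.

\emph{Realization by the drugs.}
Fix such a $k$, now in the original units. Under (R2), arrange that $k(0)=\beta v_0$. Solve the equations for $x,y,z$ with $I=kx$. The bounds of Theorem~\ref{bounds} still hold, since they do not use the equation for $v$. With constants that now depend on $k$, we also have $x,U\ge1/C$ and $|\dot x|\le C$. Since $z\le C(1+c)$, it follows that $y\ge1/(C(1+c))$.

Under (R1), take $u_2=0$. Then $v\ge\min(v_0,aN\inf y/\mu)$, so $u_1=1-k/(\beta v)$ is eventually admissible. Under (R2), take
\[
u_1=0,\qquad v=\frac k\beta,\qquad u_2=1-\frac{\dot k+\mu k}{\beta aNy},
\]
which is eventually admissible too. In both cases we obtain a solution of \eqref{sys}.

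Finally, \eqref{xy} and $x\ge1/C$ give $c\int_0^{t_f}y\le C(t_f+c)$. Integrating \eqref{bal}, we obtain
\[
ph\int_0^{t_f}z\,dt\ge c\int_0^{t_f}xU\,dt-C(1+c+t_f).
\]
Divide by $phZt_f$ and pass to the limit. Then let the approximation error of $k$ tend to zero. This proves the lower bound in item 2, and a diagonal choice gives attainment in item 4.
\end{proof}

\begin{remark}
By \eqref{steady}, the limiting gain over the best steady state is the factor $4\Gamma$. By \eqref{Gamma} and Lemma~\ref{const}, it lies strictly between $1$ and $2$ for $\tau>0$, and it tends to $2$ as $\sigma\to\infty$. Under (R2), our therapies have $u_1\equiv0$. The optimal value of the problem exactly as posed in \cite{AHT}, with positive initial functions and $x_0\le\lambda/d$, thus gains at least this factor in the limit.
\end{remark}

\section{Numerical values}\label{s4}

Table~\ref{tab} evaluates our formulas for values of $d$ and $\tau$ in the ranges listed in \cite{AHT}. The fourth row has the values of $d$ and $\tau$ used in the simulations there. In each row, the treated spell lasts $\tau$ days. An interruption of length zero means a pulse of infection.

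\begin{table}[ht]
\centering
\caption{The limiting optimal schedule and its gain over the best steady state.}\label{tab}
\begin{tabular}{ccccc}
\hline
$d$ (day$^{-1}$)&$\tau$ (days)&Interruption (days)&Range of $x^*$&Gain $4\Gamma$\\
\hline
0.007&7&0&0.47--0.50&1.02\\
0.02&10&0&0.39--0.50&1.11\\
0.1&7&0&0--0.50&1.45\\
0.1&10&0&0--0.63&1.60\\
0.1&14&2.9&0--0.75&1.69\\
0.1&21&8.8&0--0.88&1.78\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{s5}

We have solved the long-horizon control problem for \eqref{sys} in the limit of strong CTL activation and high infectivity. Without delay, a steady state is asymptotically optimal. With any positive delay, the limiting optimal course of infection is unique up to phase and periodic, with treated spells of one intracellular delay. Its form changes at $d\tau=\ln2$, where the pulses begin to exhaust the uninfected cells, and at $d\tau=1$, where the interruptions acquire positive length. If a mean CD4+ count between $(1-\eta/\sigma)\lambda/d$ and $\lambda/d$ is prescribed, the optimum is a single pulse every $\tau$ days.

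These are statements about the model and its objective, and not clinical advice: CD4-guided interruptions proved harmful in the SMART trial \cite{SMART}. For fixed $c$ and $\beta$, we have only the improvement of Theorem~\ref{local} and the upper bound of Theorem~\ref{main}. The exact optimum in that case, where drug costs also matter, is left open.

\end{document}
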